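# Ideal glass transition and mosaic length for the ground states of a finite-range 3-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 3-spin model on a random lattice (random XORSAT) is studied on $\mathbb Z^d$ at zero temperature. There are $n$ spins per site and $c$ plaquettes per spin, each plaquette lies in a unit cube, and the random couplings are unfrustrated. For $d\ge3$ and $n$ large but fixed, we prove that a sharp transition takes place at a ratio $c_K$ close to the mean-field threshold $c_s\simeq0.918$. Below $c_K$ the ground pure state is unique. At $c_K$ there are uncountably many, the backbone jumps, and the entropy has a kink. The point-to-set (mosaic) length diverges as $(c_K-c)^{-1}$. For $d\le2$ the pure state is unique at all $c$ and $n$. The proof combines decimation, a first moment bound on interfaces, and an induction on length scales.

&nbsp;

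The random first order theory of glasses [1,2] carries a mean-field picture over to finite dimension. It holds that the many mean-field pure states survive only as a mosaic of finite domains. The size of these domains should diverge at an ideal glass point, where amorphous long-range order sets in discontinuously. Cocco, Dubois, Mandler and Monasson [3], and Mézard, Ricci-Tersenghi and Zecchina [4], built the mean-field pure states explicitly for the ground states (GS) of the diluted 3-spin model. The relevance of such states to finite-dimensional systems is raised, and left open, in [3].

This Letter answers the question for a version of the model with fixed interaction range. We stop the decimation after finitely many rounds and study the reduced Hamiltonian. Its local excess of spins over plaquettes acts as a random field, which favors either a liquid or a glass phase. We show that interfaces between the two phases have a positive tension. For $d\ge3$, the ratio $c$ can then be tuned so that both phases are stable on all scales.

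Put $n$ Ising spins on each site of $\mathbb Z^d$, and call a unit cube of the lattice a *cell*. Each cell receives $2^dn$ candidate plaquettes. A candidate has three *slots*, each filled with a uniformly chosen spin from the corners of the cell. It is present with probability $2^{-d}c$, where $0<c<2^d$. All choices are independent, so a spin may be repeated. The Hamiltonian is the sum over present plaquettes
$$H=-\sum_m J_m\,S_{i_m}S_{j_m}S_{k_m},\qquad J_m=\tau_{i_m}\tau_{j_m}\tau_{k_m},\tag{1}$$
where the $\tau_i$ are independent signs. The couplings are thus uniform among the unfrustrated ones. In mean field this conditioning is immaterial below $c_s$. On $\mathbb Z^d$, rare regions would frustrate independent couplings at any $c$.

By a GS we mean a configuration satisfying every plaquette. With $S_i=\tau_i(-1)^{x_i}$, the GS form the compact group $\mathcal K$ of solutions of $x_{i_m}+x_{j_m}+x_{k_m}=0$ mod 2. Let $\mathcal K_0$ be the closure of the finitely supported solutions. A measure on $\mathcal K$ is uniform given the spins outside any finite set exactly when it is $\mathcal K_0$-invariant. The extremal such measures, or *pure states*, are therefore the uniform measures on the cosets of $\mathcal K_0$.

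Let $s(c)$ be the GS entropy per spin, in base 2. Let $B(c)$ be the density of the *backbone*, the set of spins on which $\mathcal K_0$ vanishes. It is the self-overlap of every pure state. Let $B^*(c)$ be the density of spins on which $\mathcal K$ vanishes, which is the mean overlap of two independent uniform GS. Finally, fix a GS on the boundary of a cube $\Lambda_L$ of $L^d$ cells. The point-to-set overlap $B_L(c)$ [2,5] is the probability that this determines a random corner spin of a random cell of $\Lambda_L$. These three overlaps are nondecreasing in $c$, and $B_L\to B$ as $L\to\infty$.

In mean field [3,4,6,7], the GS split for $0.818\ldots<c<c_s$ into clusters with backbone $b$ and entropy of clusters $s_0$:
$$b=1-e^{-\lambda},\qquad \lambda=3cb^2,\qquad s_0=\nu-\lambda b/3,\qquad \nu=b-\lambda e^{-\lambda},\tag{2}$$
where $b$ is the largest root. One has $ds_0/dc=-b^3$, and $s_0$ vanishes at $c_s$, where $\lambda\simeq2.149$ and $b=b_s\simeq0.883$. One-dimensional Kac and spatially coupled versions of the model were studied in [8,9], and the mosaic length of a spherical Kac model was computed by replicas in [10]. The sharp transitions found there arise when the range, or the number of spins per site, tends to infinity. At fixed range, heuristic arguments relate the problem to the random field Ising model [11], which orders for $d\ge3$ [12] but not for $d\le2$ [13]. The proofs in [12] use the symmetry between the two phases. No such symmetry is available here, and we know of no earlier proof of a transition of this kind for finite-range XORSAT.

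**Theorem.** *(A) Let $d\le2$. For all $n$ and $c$, the entropy $s$ is differentiable at $c$ and there is almost surely a single pure state.*

*(B) Let $d\ge3$, $\varepsilon>0$ and $n\ge n_0(d,\varepsilon)$. There is $c_K$, with $|c_K-c_s|<\varepsilon$, such that the following hold.*

*(i) For $c<c_K$, $s$ is differentiable, there is almost surely a single pure state, and $B(c)<\varepsilon$.*

*(ii) At $c_K$ there are almost surely uncountably many pure states. Moreover $|B(c_K)-b_s|<\varepsilon$, $B^*(c_K)<\varepsilon$, and $s'(c_K+)-s'(c_K-)>b_s^3-\varepsilon$.*

*(iii) For $c>c_K$, $B^*(c)>b_s-\varepsilon$.*

*(iv) There are constants $\kappa_n,C_\varepsilon>0$ such that, for all $c<c_K$ and all $L$,*
$$B_L(c)>b_s-\varepsilon\ \text{ if }\ L\le\frac{\kappa_n}{c_K-c},\qquad B_L(c)<\varepsilon\ \text{ if }\ L\ge\frac{C_\varepsilon}{c_K-c}.$$

The mosaic exponent of this model is therefore 1, and not the value $2/d$ proposed in [1].

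We turn to the proof. Below, $C$ and $\kappa$ are positive constants depending only on $d$, which may change from line to line. We begin with facts valid in any dimension.

Let $s_L^f$ and $s_L^w$ be the mean dimensions, divided by $nL^d$, of the solution spaces of $\Lambda_L$ with free boundary spins and with boundary spins set to zero. They differ by at most $C/L$, and converge to $s$ by superadditivity. Let $q_L^f$ and $q_L^w$ be the probabilities, under these boundary conditions, that the equation of a random candidate is implied by the other present plaquettes. Then $ds_L/dc=q_L-1$ in both cases, and $q_L$ is nondecreasing. Hence $s$ is convex, and
$$\int_c^{c'}(q_L^w-q_L^f)\le C/L .\tag{3}$$
As $L\to\infty$, $q^f_L$ tends to the probability $q^f$ that a candidate is a finite sum of other plaquettes. Likewise $q_L^w$ tends to the probability $q^w$ that it holds on all finitely supported solutions of the other plaquettes. We have $q_L^f\le q^f\le q^w\le q_L^w$, and by convexity
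$$s'(c-)\le q^f(c)-1\le q^w(c)-1\le s'(c+).\tag{4}$$

**Lemma 1.** *If $q^f(c)=q^w(c)$, then $\mathcal K_0=\mathcal K$ almost surely.*

*Proof.* Otherwise, with positive probability, some linear form supported in a fixed cube vanishes on $\mathcal K_0$ but not on $\mathcal K$. Delete the plaquettes of this cube. After adding a suitable sum of deleted plaquettes, the form vanishes on all finitely supported solutions of the new system, and it is not a finite sum of remaining plaquettes. Among forms in the cube with these two properties, take one with minimal support $U$, and let $j\in U$.

Insert the plaquettes $(i,i,i)$ for $i\in U\setminus\{j\}$. The candidate $(j,j,j)$ now holds on all finitely supported solutions. It is not a finite sum of plaquettes, since such a sum could be used to shrink $U$. These finite modifications preserve positive probability, so $q^w>q^f$. ∎

Part (A) follows by the argument of Aizenman and Wehr [13]. Suppose that $\delta=q^w(c)-q^f(c)>0$. By the ergodic theorem, with probability tending to one, a fraction at least $\delta/2$ of the candidates of $\Lambda_L$ are implied under the zero boundary condition but not under the free one. Fix $t$ and let $|c'-c|\le t/L$. For $d\le2$, the likelihood ratio of the samples in $\Lambda_L$ at $c'$ and at $c$ has a second moment bounded in $L$. The same event is thus likely at $c'$, uniformly, and (3) gives $t\delta/4\le C$. This is absurd for large $t$. So $q^f=q^w$ everywhere, and Lemma 1 applies. Being both a supremum and an infimum of continuous functions, the common value is continuous, and $s$ is differentiable by (4).

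From now on $d\ge3$, $n$ is large, and $o(1)$ refers to $n\to\infty$. Distances between cells are in the sup norm, and cells at distance 1 are adjacent. For a set $A$ of cells, $\partial A$ is the set of outside cells adjacent to $A$, and $\xi(A)=\sum_{a\in A}\xi_a$ for any function $\xi$ on cells. A finite set is *full* if its complement is connected. We keep $c$ in a fixed neighborhood of $c_s$ where $\omega=2\lambda e^{-\lambda}/b<0.6$; at $c_s$, $\omega\simeq0.567$.

A round of decimation removes every plaquette containing a spin that occupies exactly one slot. We perform $T=\lfloor\kappa_0\ln n\rfloor$ rounds, with $\kappa_0$ a small constant. The surviving plaquettes and their spins form the reduced Hamiltonian $H'$. Let $M_a$ be the number of its plaquettes in cell $a$. A spin $i$ of $H'$ has $\ell_i\ge1$ occurrences, and the vector $\boldsymbol\ell_i$ counts them in each of the $2^d$ cells around its site.

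Permuting the contents of the surviving slots of a cell preserves both the probability of the sample and the history of the $T$ rounds. Condition on this history and on all the $\boldsymbol\ell_i$, which together we call the *degree data*. The occurrences are then matched to the slots uniformly, and independently in different cells.

For a vector $\boldsymbol\ell$ of sum $\ell\ge2$, let $\pi_c(\boldsymbol\ell)$ be its probability under independent Poisson coordinates of mean $2^{-d}\lambda$. Put $\pi_c=0$ when $\ell=1$. The total mass of $\pi_c$ is $\nu$. With $N_z(\boldsymbol\ell)$ the number of spins of type $\boldsymbol\ell$ at site $z$, define
$$\Delta_a=\sum_{z\text{ corner of }a}\ \sum_{\boldsymbol\ell\ne0}\ell\,\Big|\frac{N_z(\boldsymbol\ell)}n-\pi_c(\boldsymbol\ell)\Big|\le C .$$

**Lemma 2.** *There is $\gamma_0\in(0,1)$ such that $\mathbf E\Delta_a\le n^{-\gamma_0}$.*

*Proof.* The depth-$2T$ neighborhoods of two given spins can be coupled to independent trees in which each spin has a Poisson($2^{-d}3c$) number of new plaquettes in each of its cells. The coupling fails with probability at most $C^T/n\le n^{-1/2}$.

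On the tree, let every spin *support* each of its plaquettes at time 0. At time $t+1$, a spin supports a plaquette if it has another plaquette supported at time $t$ by its two other spins. By induction, a plaquette survives $t$ rounds exactly when its three spins support it at time $t$. The probability of support obeys $b_{t+1}=1-e^{-3cb_t^2}$. It converges to $b$ geometrically, since the derivative at $b$ is $\omega$.

Thus $N_z(\boldsymbol\ell)/n$ has mean $\pi_c(\boldsymbol\ell)+O(n^{-\kappa})$ and variance $O(n^{-1/2})$. Sum over $\ell\le\ln n$. Larger degrees contribute $o(1/n)$. ∎

A *flip* is a finite set of spins of $H'$ that occupies an even number of slots in each plaquette of $H'$. A *relation* is a finite set of plaquettes in which each spin occurs an even number of times. Decimation never removes a plaquette of a relation, so $H$ and $H'$ have the same relations. A *defect* is a minimal nonempty flip or relation, and its *elements* are its spins or plaquettes. Every flip or relation is a disjoint union of defects.

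A defect *meets* the cells where it occupies slots. These cells form a connected set, whose diameter we call the diameter of the defect. A flip or relation *lies in* $A$ if all its slots do. A defect is *tiny* if it occupies at most $\ln^2n$ slots. Let $Y_*(a)$ count the elements of tiny defects meeting $a$, and put $R=2\lceil\ln^2n\rceil$. The next lemma is a spatial form of the expansion estimates of [7].

**Lemma 3.** *There is $\gamma\in(0,\gamma_0)$ such that $\mathbf EY_*(a)\le n^{1-\gamma}$. There is also an event, "$a$ is expanding", of probability at least $1-n^{-\gamma}$ and determined by the sample within distance $2R$ of $a$, on which every non-tiny defect meeting $a$ occupies at least $\kappa n$ slots within distance $R$ of $a$.*

*Proof.* Pair the slots of a flip inside each plaquette, and those of a relation at each spin. By minimality a defect is connected through these pairs. Explore it breadth first from one element. A step takes the oldest open slot and pairs it, either with another open slot, or with a slot of a new element whose other slots become open.

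Consider all explorations of $w$ steps from a given element that stay within distance $R$ of $a$ and discover at most $\epsilon n$ slots. Let $o$ be the final number of open slots. We claim that
$$\mathbf E\sum\theta^{\,o}\le\theta\,(2/3)^w\tag{5}$$
if $\theta$, $\delta/\theta$ and $\epsilon/\theta^2$ are below a small constant, where $\delta=n^{-\gamma_0/2}$. For flips, the expectation is conditional on degree data with $\Delta\le\delta$ within distance $R$. That condition fails with probability at most $CR^d\delta$.

For flips, given the earlier pairs, two prescribed occurrences in a cell share a plaquette with probability at most $2/(3M-\epsilon n)$. The fractions of occurrences belonging to spins of degree 1 and 2 are $O(\delta)$ and $\omega/2+O(\delta)$. A new spin changes $o$ by $\ell-2$, and pairing two open slots changes it by $-2$. Each step therefore contributes a factor at most $\omega+C(\theta+\delta/\theta+\epsilon/\theta^2)$.

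For relations, work in the original sample. Two fresh slots hold the same spin with probability at most $1/n$, and at most $Cn$ slots are eligible. A new plaquette raises $o$ by 1, so the factor is at most $C\theta+\epsilon/\theta^2$. This proves (5).

First take $\theta=\delta^{1/3}$ and $\epsilon=\delta$. A completed exploration has $o=0$, so an element belongs to a tiny defect with probability at most $2\theta+CR^d\delta$. This bounds $\mathbf EY_*$, with $\gamma=\gamma_0/7$.

Next take $\theta$ and $\epsilon$ to be small constants. Call $a$ expanding if every such exploration starting at $a$ with $w\ge\frac12\ln^2n$ has $o\ge\kappa w$. By (5) this has the stated probability. For a non-tiny defect, $w$ reaches $\frac12\ln^2n$ within as many generations. It is then multiplied by at least $1+\kappa/2$ per generation, until $\epsilon n$ slots have been found. This takes fewer than $R$ generations. ∎

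Let $F(A)$ and $D(A)$ be the dimensions of the spaces of flips and of relations lying in $A$. Our local version of the entropy of clusters is
$$G(A)=\chi(A)+D(A)-F(A),\qquad \chi_a=\sum_{\text{slots of }a}\Big(\frac1\ell-\frac13\Big),\tag{6}$$
where $\ell$ is the degree of the spin in the slot. We have $|\chi_a-ns_0(c)|\le n\Delta_a$. Removing a cell from $A$, or changing $H'$ in one cell, changes $G(A)$ by at most $Cn$. We will show that a non-tiny defect must enclose a region where $|G|$ is at least proportional to the surface.

The first ingredient is an inequality of the type behind the mean-field threshold [6], in a form that is strict at $c_s$. Let $\ell$ have the degree law given by $\pi_{c_s}/\nu$. By (2), $\mathbf E\ell=3$ and $v=\mathbf E(\ell-2)(\ell-3)=2\lambda-3\in(1,3/2)$. For $x\ge0$ set
$$g=\frac{1-x^2}{1+x^2},\qquad f=\ln\frac{(1+x^2)^3}{2(1+x^3)^2},\qquad \psi=-f-\mathbf E\ln(1+|g|^\ell).$$
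For $x\le1$, Taylor's formula for $g^{\ell-2}$ at $g=1$ gives $\mathbf Eg^\ell\le g^3+\frac v2g^2(1-g)^2$. By Jensen's inequality,
$$(1+x^3)^2e^{-\psi}\le1+3x^4+2v\,x^4(1-x)^2 .$$
Since $(1+x^3)^2-1-3x^4=x^3(1-x)^2(2+x)$, we obtain
$$\psi\ge\tfrac14(3-2v)\,x^3(1-x)^2 .\tag{7}$$

We regard $f,g,\psi$ as continuous functions of the fraction $u\in[0,1]$ of occupied slots in a cell.

- For relations, $u=x^3/(1+x^3)$. Then $\psi(u)=\psi(1-u)$.
- For flips with $u\le\frac12$, $u=(1-x)^2/[2(1-x+x^2)]$ with $x\le1$. For $u>\frac12$ we set $g=1$ and $f=-\ln2-(2u-1)^3$.

By (7),
$$\psi(u)\ge\kappa\,u\,|1-2u|^{e}\quad\text{for }u\le\tfrac34,\tag{8}$$
with $e=3$ for flips and $e=2$ for relations.

Put $\phi(y)=\ln(1+y)$ for $y\ge0$ and $\phi(y)=y$ for $y<0$. Given values $u_a$ on the cells around a site, define
$$V=-\sum_{\boldsymbol\ell}\pi_{c_s}(\boldsymbol\ell)\Big[\frac13\sum_a\ell_af(u_a)+\phi\Big(\prod_ag(u_a)^{\ell_a}\Big)\Big].$$
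Hölder's inequality gives $\phi(g_1\cdots g_\ell)\le\ell^{-1}\sum_j\ln(1+|g_j|^\ell)$, whence
$$V\ge\nu\,2^{-d}\sum_a\psi(u_a)\ge0 .\tag{9}$$
If $V=0$, every $g(u_a)$ is $0$ or $\pm1$. Equality in the $\ell=2$ terms forces $|g|$ to be constant, and equality in the $\ell=3$ terms excludes $-1$. So the continuous function $V$ vanishes only when all the $u_a$ equal $0$ or all equal $\frac12$.

A *contour* consists of a type (flip or relation), a finite connected set $\Gamma$, a finite set $I$ disjoint from it, a layer $\Theta$ with $\partial I\subset\Theta\subset\Gamma$, and integers $(j_a)_{a\in\Gamma}$. Put $u_a=j_a/3M_a$, with $u_a=0$ if $M_a=0$. We require $u_a\in[\frac14,\frac34]$ on $\Theta$. The contour is *realized* by a flip or relation, minimal or not, that occupies $j_a$ slots in each $a\in\Gamma$ and none outside $I\cup\Gamma$.

Let $\tilde u$ equal $\frac12$ on $I\cup\Theta$, $u$ on $\Gamma\setminus\Theta$, and $0$ elsewhere. Let $W$ be the sum over all sites of $V$, evaluated at $\tilde u$. Condition on the degree data and on the matchings outside $\Gamma$; this fixes $G(I)$. We claim that the contour is realized with probability at most $e^X$, where
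$$X=\pm G(I)\ln2-nW+C_1n\sum_{a\in\Theta}\psi(u_a)+C_1\sum_{a\in\Gamma}\big(n\Delta_a+n|c-c_s|+\ln n\big),\tag{10}$$
with sign $+$ for flips and $-$ for relations. To prove this, let $Z$ count the realizations. Write $f_a,g_a$ for the values at $\tilde u_a$, and set $\mathcal E=(Cn)^{|\Gamma|}\exp[Cn\sum_\Theta\psi(u_a)]$.

Consider flips. A set of spins with $j=3Mu$ occurrences in a cell satisfies its $M$ plaquettes with probability $[y^j](1+3y^2)^M/\binom{3M}{j}$. For every $y>0$ this is at most
$$(3M+1)(1+3y^2)^M\,y^{-j}\,u^j(1-u)^{3M-j}.$$
For $u\le\frac12$, the choice $y=(1-x)/(1+x)$ gives $(3M+1)e^{Mf}g^j$. For $u>\frac12$, and on $\Theta$, take $y=u/(1-u)$. This gives $(3M+1)2^{-M}[1+(1-2u)^3]^M$, and on $\Theta$ the last factor is absorbed in $\mathcal E$ by (8).

Suppose $N'$ spins have a slot in $I$. They can satisfy the plaquettes of $I$ in $2^{N'-M(I)+D(I)}$ ways, and all their slots have $g_a=1$. Summing freely over the other spins,
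$$\mathbf EZ\le2^{D(I)}\,\mathcal E\,\prod_ae^{M_af_a}\prod_i\Big(1+\prod_ag_a^{\ell_{i,a}}\Big).$$

Consider now relations. Suppose $N''$ spins have all their slots in $I$. Then $2^{M(I)-N''+F(I)}$ sets of plaquettes of $I$ are even at these spins. In a cell of $\Gamma$ there are at most $e^{M\mathsf h(u)}$ choices of plaquettes, where $\mathsf h$ is the binary entropy, and they mark a uniform $j$-subset of the occurrences.

We may instead mark the occurrences independently with probability $p=(1-g_a)/2$, at the price of a factor $(3M+1)e^{3M\,\mathrm{KL}(u\|p)}$. Substitution shows that $\mathsf h+3\,\mathrm{KL}$ equals $f+\ln2$ off $\Theta$, and is at most $\ln2+2(1-2u)^2$ on $\Theta$. Parities at different spins are now independent, and are uniform for spins with a slot in $\Theta$. Hence
$$\mathbf EZ\le2^{F(I)}\,\mathcal E\,\prod_a(2e^{f_a})^{M_a}\prod_i\frac12\Big(1+\prod_ag_a^{\ell_{i,a}}\Big).$$

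In both bounds, write $M_a=\frac13\sum_i\ell_{i,a}$ and group the factors by site. A corner of $\Gamma$ contributes at most $-nV+Cn(\Delta_a+|c-c_s|)$ to the logarithm, where $a\in\Gamma$ is one of its cells. Sites surrounded by $I$ contribute $\pm\chi(I)\ln2$ in total, up to errors of the same form. The remaining sites contribute nothing. Finally, adding to a realization any flip, respectively relation, lying in $I$ gives another one. So $Z\ge1$ implies $Z\ge2^{F(I)}$, respectively $Z\ge2^{D(I)}$. Markov's inequality yields (10).

Call $\Gamma$ *accidental* if it carries a realized contour with $X\le-\sqrt n\,|\Gamma|$. Since $I$ is a union of components of the complement of $\Gamma$, at most $(Cn)^m$ contours have $|\Gamma|=m$ and contain a given cell. Thus
$$\Pr(\text{a given cell is in an accidental set of size }m)\le e^{-m\sqrt n/2}.\tag{11}$$
Call $\Gamma$ *regular* if it is not accidental, at least half of its cells are expanding, and $\Delta(\Gamma)+|c-c_s||\Gamma|\le R^{-3d}|\Gamma|$.

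**Lemma 4.** *Let $S$ be the set of cells met by a non-tiny defect. There are a connected $\Gamma\subset S$ with $|\Gamma|>\operatorname{diam}S$, and a full set $I$ with $\partial I\subset\Gamma$, such that $I$ is a proper subset of every full set containing $S$. If $\Gamma$ is regular, then*
$$|G(I)|\ge nR^{-3d}\,|\Gamma| .\tag{12}$$

*Proof.* Let $u$ be the profile of the defect, and call a cell dense if $u_a\in[\frac14,\frac34]$. Link non-dense cells at distance at most $R$, and let $E$ be the resulting infinite class. All cells at distance $1,\dots,R$ from $E$ are dense. For an integer $t\in[R/2,R]$, let $I$ be the set of cells at distance more than $t$ from $E$, let $\Theta$ be those at distance exactly $t$, and put $\Gamma=S\setminus I$.

The set $I$ is full because $t\ge R/2$. Also $\partial I\subset\Theta\subset\Gamma$, and $\Gamma\cup I=S\cup I$ is connected. To see that $\Gamma$ is connected, we argue as in [14]. Suppose it splits into non-adjacent parts $\Gamma_1,\Gamma_2$. Every triangle of the adjacency graph contains an even number of edges between $\Gamma_1$ and $I$. So does every closed walk, since triangles generate all cycles. But a walk from $\Gamma_1$ to $\Gamma_2$ inside $\Gamma\cup I$, returning outside $I$, contains an odd number.

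The extreme cells of $S$ in each direction are within distance 1 of $E$, so they belong to $\Gamma$, and $|\Gamma|>\operatorname{diam}S$. If $A\supset S$ is full, its complement is contained in $E$, so $I\subset A\setminus\Gamma$.

The defect realizes this contour, and we now choose $t$. Let $w_t$ be the sum of $\psi(u_a)$ over cells at distance $t$ from $E$. Let $m_*\le|\Gamma|$ count the cells at distance 1, and put $\sigma_t=m_*/n+\sum_{R/2\le t'<t}w_{t'}$. Then $\sigma_t\le CR^dm_*$. As $R\gg\ln n$, the sequence $\sigma_t$ cannot grow by a fixed factor at every step, so some $t$ has $2C_1w_t\le\nu\sigma_t$. For this $t$, (9) shows that the third term of (10) is at most $nW/2+|\Gamma|$.

Let $a\in\Gamma$ be expanding. Some cell $a'$ within distance $R$ of $a$ has $u_{a'}\ge\kappa R^{-d}$. If $a'\in E$, its corners have $V\ge\kappa R^{-d}$: use (8) and (9) when $u_{a'}<\frac14$, and compactness when $u_{a'}>\frac34$. If $a'\notin E$, the ball of radius $R$ around $a$ contains a cell of $E$ adjacent to a dense cell. At a common corner, $V\ge\kappa$ by compactness.

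For regular $\Gamma$ it follows that $W\ge\kappa R^{-2d}|\Gamma|$. Inserting this in (10), with $X>-\sqrt n|\Gamma|$, gives (12). ∎

We must now show that $|G|$ is rarely this large. The dimension enters through an Imry–Ma estimate, in the spirit of the coarse graining of [15]. Say that a field $\xi$ has *range* $r$ if $\xi_a$ is determined by the sample within distance $2r$ of $a$.

**Lemma 5.** *There are $\alpha>0$ and an integer $\zeta>d+1$, depending only on $d\ge3$, with the following property for large $r$. Let $\xi$ be stationary of range $r$, with $|\xi_a|\le1$ and $\mathbf E|\xi_a|\le r^{-\zeta}$, and let $m\ge r^\zeta$. With probability at least $1-e^{-m^\alpha}$, all connected $\Gamma\ni0$ of size $m$ and all finite $A$ with $\partial A\subset\Gamma$ satisfy*
$$|\xi|(\Gamma)\le Cm/r^{d+1},\qquad\big|\xi(A)-|A|\,\mathbf E\xi_0\big|\le Cm/r .$$

*Proof.* First let $\xi_a\in[0,1]$ be any field of range $r$ with $\mathbf E\xi_a\le w^{-d}$, for an integer $w\le m$. A set $\Gamma$ meets a connected family of at most $Cm/w$ boxes of the grid of mesh $w$, and there are at most $e^{Cm/w}$ such families. Split the union $U$ of a family into $N=(4r+1)^d$ classes of independent variables. Hölder's inequality gives $\mathbf Ee^{\xi(U)/N}\le e^{2\mathbf E\xi(U)/N}\le e^{Cm/w}$. Hence, outside an event of probability $e^{-m/w}$,
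$$\xi(\Gamma)\le Cr^dm/w\quad\text{for all }\Gamma .\tag{13}$$
Taking $w=r^{2d+1}$ proves the first bound.

For the second, put $\bar\xi=\xi-\mathbf E\xi_0$. For a dyadic cube $P$ of side $t$, with parent $P^+$, let $\theta_P=|A\cap P|/|P|$. The discrete $L^1$ Poincaré inequality gives $|\theta_P-\theta_{P^+}|\le Ct^{1-d}|\Gamma\cap P^+|$. Telescoping over $t=1,2,4,\dots$ gives
$$|\bar\xi(A)|\le C\sum_t t^{1-d}\sum_{P\text{ of side }t}|\Gamma\cap P^+|\,|\bar\xi(P)| ,\tag{14}$$
as the remainder at side $t$ tends to zero almost surely.

Call $P$ atypical if $|\bar\xi(P)|>t^{d-5/4}/r$. The typical cubes contribute at most $Cm/r$ to (14). By the inequalities of Markov and Hoeffding, and because $d\ge3$, a cube is atypical with probability at most
$$\min\big\{2t^{5/4}r^{1-\zeta},\ 2\exp(-\kappa t^{1/2}r^{-d-2})\big\}.$$
For $t\ge r^{4d+8}$ this is at most $2\exp(-\kappa t^{1/4})$. For $\zeta$ large it is at most $2^{-d}(rt)^{-d(d+2)}$ for every $t$.

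When $w=(rt)^{d+2}\le\sqrt m$, apply (13) to the indicator that $a$ lies in the parent of an atypical cube of side $t$. This field has range $2rt$. At most $Cm/(rt)^2$ cells of $\Gamma$ are concerned, and each contributes at most $Ct$ to (14). The total over $t$ is at most $Cm/r$.

The remaining sides satisfy $t\ge m^{1/(4d+8)}\ge r^{4d+8}$. A union bound excludes atypical cubes of these sides within distance $m+2t$ of the origin. All the failure probabilities add up to at most $e^{-m^\alpha}$. ∎

Lemma 5 cannot be applied to $G$ directly, since $G$ depends on defects of all sizes. We therefore truncate, as in Pirogov–Sinai theory [16]. Put $\eta=2d\zeta$ and $\beta=4d\eta$. Let $L_0$ be the largest power of two such that $L_1=L_0^\eta$ satisfies $L_1^{\beta+d+3}\le n^\gamma$. Put $h=nR^{-4d}$, so that
$$n/L_0\ll h\ll nR^{-3d}.$$
Assume from now on that $|c-c_s|\le2L_1^{-3}$.

The *scale* of a defect is the least power of two $r\ge L_0$ that is at least its diameter. Let $(\mathrm H_r)$ be the statement that a given cell meets a non-tiny defect of scale $r$ with probability at most $r^{-\beta}$.

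Order the spins, and the plaquettes, in a translation invariant way. Attach each spin of $H'$ to the lexicographically first cell in which it occurs. Then $F(A)$ counts the spins that are the largest element of some defect lying in $A$, and likewise for $D(A)$ and plaquettes. Say that an element has *rank* $r$ if $r$ is the least scale of a defect in which it is largest. Let $\rho_r(a)$ be the number of plaquettes of rank $r$ in $a$, minus the number of spins of rank $r$ attached to $a$. Add $\chi_a$ to this when $r=L_0$. Let $Y_r(a)$ count the elements of defects of scale $r$ meeting $a$.

A defect that meets $A$ without lying in it meets $\partial A$. So if all defects lying in $A$ have scale at most $k$,
$$\Big|G(A)-\sum_{r\le k}\rho_r(A)\Big|\le\sum_{r\le k}Y_r(\partial A).\tag{15}$$
The fields $\rho_r/Cn$ and $Y_r/Cnr^d$ are stationary, bounded by 1, and of range $r$. Under $(\mathrm H_r)$ they satisfy the hypotheses of Lemma 5; for $r=L_0$ this also uses Lemmas 2 and 3. The mean field $\mu_k(c)=\sum_{r\le k}\mathbf E\rho_r(0)$ is a polynomial in $c$. For $r>L_0$, $(\mathrm H_r)$ implies
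$$|\mu_r-\mu_{r/2}|\le Cnr^{-\beta}.\tag{16}$$

**Lemma 6.** *(a) A given cell meets a non-tiny defect of diameter at most $L_1$ with probability at most $L_1^{-\beta}$. (b) Let $L>L_1$ be a power of two. If $(\mathrm H_r)$ holds for all $r<L$ and $|\mu_{L/2}|\le2h/L$, then $(\mathrm H_L)$ holds.*

*Proof.* (a) Let $Q$ be the cube of radius $L_1$ around the cell. Outside an event of probability $CL_1^{d+2}n^{-\gamma}\le L_1^{-\beta}$, no accidental set meets $Q$, and every cell of $Q$ is expanding with $\Delta_a\le L_1^{-2}$ and $Y_*(a)\le nL_1^{-2}$. All connected subsets of $Q$ are then regular.

If a non-tiny defect lies in $Q$, take a smallest full subset of $Q$ in which one lies, and apply Lemma 4. Only tiny defects lie in the resulting $I$. As $|I|\le CL_1|\Gamma|$, we get $|G(I)|\le Cn|\Gamma|/L_1$, contradicting (12).

(b) Let $k\ge L_0$ be the largest power of two with $k^\eta\le L$, and put $m_0=k^\zeta$, so that $m_0^d\le\sqrt L$. Call a defect small, medium or large according as its scale is at most $k$, in $(k,m_0]$, or above $m_0$. By (16), $|\mu_k|\le3h/L$. Let $Q$ be the cube of radius $2L$ around the cell.

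Apply Lemma 5 to $\rho_r$ and $Y_r$ for $r\le k$. Apply it also, with range $L_0$, to $\Delta/C$ and to the indicator of non-expanding cells. Use (11), (15) and the bound $|A|\le CL|\partial A|$ for $A\subset Q$. Outside an event of probability $L^{-\beta}/2$, we obtain:

($*$) every connected $\Gamma\subset Q$ with $|\Gamma|\ge m_0$ is regular, and $|G(A)|\le Ch|\Gamma|$ for every $A\subset Q$ with $\partial A\subset\Gamma$ in which only small defects lie.

As in the multiscale analysis of localization [17], we tolerate a bounded number of bad spots. A cell meets a medium defect with probability at most $k^{-\beta}$, and these events are independent at mutual distances above $4m_0$. Outside an event of probability $(CL^dk^{-\beta})^{4\eta}\le L^{-\beta}/2$, the cells of $Q$ met by medium defects are therefore covered by $4\eta$ cubes of radius $4m_0$. Assume this and ($*$).

*If no medium defect lies in a full set $A\subset Q$, then no large one does.* Otherwise take a smallest full subset of $A$ in which a large defect lies, and apply Lemma 4. Then $|\Gamma|>m_0$ and only small defects lie in $I$, so ($*$) contradicts (12).

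Suppose now that the central cell meets a defect of scale $L$. Lemma 4 gives $\Gamma$ and $I$ satisfying (12), with $m=|\Gamma|>L/2$. If $I$ contains a cube of side $w$, then $m\ge w^{d-1}$. So every cell of $I$ is within distance $\sqrt m$ of $\partial I$.

Let $U$ consist of the covering cubes that meet $I$, each with a shortest path to $\partial I$. Then $|U|\le C\sqrt m$. The set $A=I\setminus U$ is full and no medium defect lies in it, so only small ones do. Its boundary is contained in the connected set $\Gamma\cup U\subset Q$. By ($*$),
$$|G(I)|\le|G(A)|+Cn|U|\le Chm+Cn\sqrt m ,$$
which contradicts (12). ∎

We can now locate $c_K$. By Lemmas 2, 3 and 6(a), $\mu_{L_1}=ns_0(c)+O(nL_1^{-\beta})$. This exceeds $nL_1^{-4}$ at $c_s-L_1^{-3}$ and is below $-nL_1^{-4}$ at $c_s+L_1^{-3}$. For $L=L_1$, there is thus a closed interval on which $(\mathrm H_r)$ holds for $r\le L$ and $|\mu_L|\le nL^{-4}$, with the values $\pm nL^{-4}$ at its two ends.

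Given such an interval for $L$, Lemma 6(b) yields $(\mathrm H_{2L})$ throughout it. By (16) and continuity, it contains such an interval for $2L$. Let $c_K$ be a point common to these nested intervals. Then
$$|c_K-c_s|\le L_1^{-3},\qquad(\mathrm H_r)\text{ holds at }c_K\text{ for all }r,\qquad|\mu_L(c_K)|\le nL^{-4}\ \ (L\ge L_1).\tag{17}$$

Near $c_K$, the induction runs up to a length of order $1/|c-c_K|$. Indeed, suppose that $(\mathrm H_r)$ holds at $c$ for all $r\le L$, where $L\ge L_1$. By (15),
$$|L^{-d}\,\mathbf EG(\Lambda_L)-\mu_L|\le Cn/(L_0L),$$
both at $c$ and at $c_K$. Under the monotone coupling, the two reduced Hamiltonians differ in a given cell with probability at most $C_n|c-c_K|$, where $C_n$ does not depend on $L$. Enlarging $C_n$,
$$|\mu_L(c)|\le Cn/(L_0L)+C_n|c-c_K| .$$
If $C_n|c-c_K|\le h/2L$, Lemma 6(b) gives $(\mathrm H_{2L})$. For some $\kappa_n\in(0,L_1^{-3})$ and all $|c-c_K|\le\kappa_n$, we conclude that
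$$(\mathrm H_r)\text{ holds whenever }r\le\max\{L_1,\ 2\kappa_n/|c-c_K|\}.\tag{18}$$

It remains to return from $H'$ to $H$. Let $L|c-c_K|\le\kappa_n$. A solution of $H$ supported inside $\Lambda_L$ restricts to a union of defects of diameter less than $L$. By (18) and Lemma 3, the spins of $H'$ in such defects have density $o(1)$. All its other spins are determined by the boundary.

The rest of the backbone is rebuilt on the tree of Lemma 2. Say that a plaquette *holds* a spin if its other two spins support it at all times. The root is held by a Poisson($\lambda$) number of plaquettes.

- If there are at least two, the root survives decimation.
- If there is exactly one, the root is the sum of the other two spins of that plaquette. Each of these is held from below, and is held exactly once with probability $\omega/2$. As $\omega<1$, repeating this writes the root as a finite sum of surviving spins.
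- If there is none, flip the root and, recursively, in each plaquette met, a child spin that first ceases to support it. This gives a finitely supported solution.

Truncate these constructions at a large fixed depth. A neighborhood of bounded depth of a random spin avoids a set of density $o(1)$ with probability $1-o(1)$. Hence $B_L(c)\ge b_s-o(1)$ uniformly for $L|c-c_K|\le\kappa_n$, and $B(c_K)=b_s+o(1)$. This proves the first half of (iv).

On the other hand, $c\,q^f(c)$ is the number of plaquettes per spin that belong to a relation. By (17) and Lemma 3, $q^f(c_K)=o(1)$. The slots of an absent candidate are independent of the present plaquettes, and its equation is implied when its three spins are determined. The fraction of absent candidates in a cell has standard deviation $O(n^{-1/2})$. So for $c\le1$, Jensen's inequality gives
$$q_L^w\ge B_L^3-Cn^{-1/2},\qquad q^f\ge(B^*)^3-Cn^{-1/2}.$$
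Thus $B^*(c_K)=o(1)$, and (4) gives the jump of $s'$. For $c<c_K$, (3) and monotonicity give
$$B_L(c)^3\le q^f(c_K)+Cn^{-1/2}+\frac C{L(c_K-c)},$$
which completes (iv).

A minimal relation at $c<c_K$ is still one at $c_K$ in the monotone coupling. By (17), $c\,q^f(c)$ is therefore a uniform limit of polynomials on $[0,c_K]$, and is continuous there. Then (4) shows that $s$ is differentiable and $q^f=q^w$ below $c_K$. Lemma 1 gives uniqueness, and $B(c)=B^*(c)\le B^*(c_K)$. This is (i).

For (iii), pick $c'\in(c_K,c)$ at which the convex function $s$ is differentiable. By (4) and Lemma 1, $B^*(c)\ge B^*(c')=B(c')\ge B(c_K)$.

Finally, at $c_K$ the dimension of $\mathcal K/\mathcal K_0$ is almost surely constant, by ergodicity. With positive probability, a given cell has an absent candidate and a corner spin $i$ on which $\mathcal K_0$ vanishes but $\mathcal K$ does not. Inserting $(i,i,i)$ leaves $\mathcal K_0$ unchanged and replaces $\mathcal K$ by a subgroup of index two. The dimension therefore cannot be finite. An infinite compact group is uncountable, which completes (ii) and the proof of the Theorem. ∎

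For $d\ge3$ and large $n$, the clustered phase of [3] thus shrinks to the single ratio $c_K$, while its backbone remains visible up to lengths of order $(c_K-c)^{-1}$. Several questions remain. We have not determined the prefactor of this length, nor treated small $n$. Our proof also relies on the linear structure of unfrustrated GS, so it does not cover positive temperature or independent couplings. In the latter case the frustrated relations would change the effective field, and a different tuning of $c$ would be needed.
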